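# Robust Quickest Change Detection with Sparse Sampling: The Minimax Delay under Exponential-Moment and Hard Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickest detection of a change in an i.i.d. sequence is studied when the observer can afford only a vanishing fraction $\beta$ of the observations. The pre-change law is known. The post-change family has a least favorable law that is equivalent to the pre-change law and has finite positive divergence $I$ from it. The false alarm rate $\alpha$ tends to zero, with $\beta|\log\alpha|\to b<\infty$ and $|\log\beta|=o(|\log\alpha|)$. In this regime the time lost by skipping is a leading term of the delay.

We find the robust Lorden delay to first order, with its exact constant, under two constraints on the *overdraft*, the number of samples taken in excess of the rate $\beta$. If the exponential moment of the overdraft of order $\theta\in(0,I)$ is held below a slowly growing bound, the minimax delay is asymptotic to $|\log\alpha|/I+\psi(\theta)/\beta$. Here $\psi$ is an explicit ladder-height functional. If the overdraft may never exceed $c|\log\alpha|$, the delay is of order $1/\beta$ exactly when $c>1/I$, and its constant is determined by an integral of $1/\psi^{-1}$. Recursive algorithms come arbitrarily close to both limits.

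## 1. Introduction

In quickest change detection (QCD), a stream of observations switches from a density $f$ to a density $g$ at an unknown time. An alarm should follow the switch quickly and should rarely precede it. When every observation is available, the CUSUM algorithm is optimal for the worst-case delay of Lorden (1971); see Moustakides (1986). At false alarm rate $\alpha$ its delay is asymptotic to $A/I$, where $A=|\log\alpha|$ and $I$ is the Kullback–Leibler divergence. If $g$ ranges over a family with a least favorable law (LFL), the CUSUM designed for that law is minimax robust (Unnikrishnan et al., 2011).

When observations are costly, they can be switched on and off. The DE-CUSUM algorithm of Banerjee and Veeravalli (2013) sleeps whenever its statistic falls below zero. Hou, Bidkhori and Banerjee (2024) designed it for an LFL. They proved that the resulting RDE-CUSUM algorithm has robust delay $(1+o(1))A/I$ for each fixed bound $\beta$ on the mean pre-change duty cycle. Lubenia and Banerjee (2025) obtained optimality up to an additive constant for fixed constraints on several experiments.

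The limit $A/I$ does not depend on $\beta$, so it cannot distinguish a good sampling rule from a poor one. The distinction lies in the remainder, which for RDE-CUSUM includes a term of order $1/\beta$. This term matters as soon as $\beta A$ is moderate. For instance, $\alpha=10^{-3}$ and $\beta=0.1$ give $\beta A\approx0.7$. A mean duty cycle also places no limit on bursts of sampling, although these algorithms depend on bursts and a sensor or laboratory has finite reserves. We therefore ask how to sample when observations are sparse and bursts are limited, and what delay is then unavoidable.

Three earlier results are close to this question.

- Geng and Lai (2013) considered a battery of fixed capacity that receives one unit of energy with fixed probability $\beta$ per slot. The optimal delay is asymptotic to $A/(\beta I)$.
- Chandar and Tchamkerten (2015) identified the critical order of the sampling rate for transient changes. It corresponds here to $\beta\asymp1/A$.
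- Cao (2026) worked at this critical order, with binary data, an expected budget and a finite-window false alarm constraint. That paper proves a first-order lower bound of the form $A/I+1/\beta$ and leaves the optimal coefficient of $1/\beta$ undetermined.

Our constraints differ from Cao's, and for them we obtain matching bounds. The contributions below hold under Assumption 1, in the sparse regime (2.3).

1. We introduce a function $\psi(\theta)$, computed from the first descending ladder height of the log-likelihood ratio walk with drift $\theta$ subtracted. We build two recursive algorithms from it. The first modifies RDE-CUSUM by shifting the increments of its sampling statistic and prescribing its truncation level. See Section 3.
2. Under an exponential-moment budget of order $\theta\in(0,I)$, we prove that the minimax delay is asymptotic to $A/I+\psi(\theta)/\beta$. The lower bound covers all adaptive randomized policies. See Section 4.
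3. Under a hard budget with reserve $cA$, we prove that $\beta$ times the minimax delay converges to
$$\inf\Big\{y:\ \int_0^1\frac{dt}{\psi^{-1}(y-bt/I)}\le c\Big\},\qquad b=\lim\beta A,$$
where $\psi^{-1}$ is a generalized inverse. The limit is finite exactly when $c>1/I$. See Section 4.
4. We give closed forms for exponential data and for the limit of small Gaussian shifts. See Section 5.

Sampling by repeated sequential tests separated by idle periods goes back at least to Assaf and Ritov (1989). Sleeping in proportion to a truncated undershoot is due to Banerjee and Veeravalli (2013). Our lower bound uses the data-dependent weighting of change points from Moustakides (1986) and the window argument of Lai (1998). Its new ingredient is an inequality between worst-case sleeping time and exponential moments of the overdraft (Lemma B.1).

## 2. Problem Formulation

The observations $X_1,X_2,\dots$ are independent. They have density $f$ before time $\nu$ and an unknown law $G\in\mathcal G$ from time $\nu$ on. We write $\mathsf P_k^G$ for the distribution when $\nu=k$, and $\mathsf P_\infty$ when there is no change.

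Let $M_n=1$ if $X_n$ is sampled and $M_n=0$ if it is skipped. At each time $n$, a policy $\Psi$ uses what it has seen, and possibly independent coin tosses, to stop or to choose $M_{n+1}$. The stopping time is $\tau\ge1$, and $M_n=0$ for $n>\tau$. Let $\mathcal F_n$ be generated by $M_1,\dots,M_n$, the sampled values and the stopping decisions up to time $n$. The delay and false alarm metrics are
$$\mathsf{WADD}^G(\Psi)=\sup_{k\ge1}\operatorname*{ess\,sup}\mathsf E_k^G[(\tau-k+1)^+\mid\mathcal F_{k-1}],\qquad \mathsf{FAR}(\Psi)=\frac1{\mathsf E_\infty[\tau]}.$$

For the time interval $(k,n]$, define the number of samples, the number of skipped slots and the excess over the rate $\beta$ by
$$m(k,n)=\sum_{k<i\le n}M_i,\qquad s(k,n)=n-k-m(k,n),\qquad x(k,n)=m(k,n)-\beta(n-k).$$
The **overdraft** is
$$Q_n=\max_{0\le k\le n}x(k,n)=(Q_{n-1}+M_n-\beta)^+,\qquad Q_0=0.$$
It is the amount missing from a reserve that starts full and refills at rate $\beta$. Its time-averaged exponential moment before the change is
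$$\mathsf{EMO}_\theta(\Psi)=\limsup_{n\to\infty}\frac{\mathsf E_\infty\sum_{i=1}^{\tau\wedge n}e^{\theta Q_i}}{\mathsf E_\infty[\tau\wedge n]}.$$

We study two problems:
$$\Delta_{\rm exp}=\inf\Big\{\sup_{G\in\mathcal G}\mathsf{WADD}^G(\Psi):\ \mathsf{FAR}(\Psi)\le\alpha,\ \ \mathsf{EMO}_\theta(\Psi)\le R\Big\},\tag{2.1}$$
$$\Delta_{\rm hard}=\inf\Big\{\sup_{G\in\mathcal G}\mathsf{WADD}^G(\Psi):\ \mathsf{FAR}(\Psi)\le\alpha,\ \ Q_n\le C\text{ for all }n\text{ and all data}\Big\}.\tag{2.2}$$

In (2.1), the fraction of pre-change time with overdraft above $z$ is at most $Re^{-\theta z}$. In (2.2), any $n$ consecutive slots contain at most $\beta n+C$ samples. This is the burstiness constraint of Cruz (1991). It holds before and after the change, and even if the model is wrong.

Put $A=|\log\alpha|$. Unless stated otherwise, limits are taken with $f$ and $\mathcal G$ fixed, in the **sparse regime**
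$$A\to\infty,\qquad \beta A\to b\in[0,\infty),\qquad \log(1/\beta)=o(A).\tag{2.3}$$
As part of this regime, in (2.1) we fix $\theta$ and let $R\to\infty$ with $\log R=o(A)$. In (2.2) we let $C/A\to c\in[0,\infty)$.

## 3. Algorithms for Robust QCD with Sparse Sampling

**Definition 1 (LFL).** A law $\bar G\in\mathcal G$ with density $\bar g$ is least favorable if $\log[\bar g(X)/f(X)]$ is stochastically at least as large under every $G\in\mathcal G$ as under $\bar G$.

**Assumption 1.** An LFL exists, $\bar g$ and $f$ are mutually absolutely continuous, and $I=\mathrm D_{\rm KL}(\bar g\,\|\,f)\in(0,\infty)$.

Assumption 1 is in force throughout. It permits lattice data, such as Poisson counts. We write
$$\mathsf P_k=\mathsf P_k^{\bar G},\qquad Z_n=\log\frac{\bar g(X_n)}{f(X_n)},\qquad S_n=Z_1+\dots+Z_n.$$

**Definition 2 (Sleep function).** For $\theta\in(0,I)$ let
$$\lambda=\inf\{n\ge1:S_n<\theta n\},\qquad \chi=\theta\lambda-S_\lambda,\qquad q=\mathsf P_1(\lambda=\infty).$$
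The walk $S_n-\theta n$ has positive drift under $\mathsf P_1$, so $q>0$. Write $\langle V\rangle=\mathsf E_1[V;\lambda<\infty]$. Let $h=h(\theta)$ solve
$$\big\langle(e^{\chi-h}-1)^+\big\rangle=q,\tag{3.1}$$
and define
$$\psi(\theta)=\frac1\theta\Big(h+\frac{\langle\chi\wedge h\rangle}{q}\Big).\tag{3.2}$$

**Lemma 3.1.** Equation (3.1) has a unique root, and this root is positive. Moreover $\mathsf E_\infty[\lambda e^{\theta\lambda}]<\infty$ and
$$\mathsf E_\infty\big[e^{\theta\lambda-\chi\wedge h}\big]=1.\tag{3.3}$$
The function $\psi$ is continuous, satisfies $\psi\ge1$, and tends to infinity as $\theta\uparrow I$.

*Proof.* See Appendix A. ∎

**Algorithm 3.1 (Shifted RDE-CUSUM).** Fix $\theta\in(0,I)$ and $\varepsilon>0$. Set $h=h(\theta)$, $\mu=\theta\beta/(1+\varepsilon)$ and $U_0=W_0=0$.

1. *Sampling control.* Set $M_{n+1}=1$ if and only if $U_n\ge0$.
2. *Statistic calculation.* Set $W_{n+1}=(W_n+M_{n+1}Z_{n+1})^+$ and
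$$U_{n+1}=\begin{cases}\max\{U_n+Z_{n+1}-\theta,\,-h\},&M_{n+1}=1,\\ \min\{U_n+\mu,\,0\},&M_{n+1}=0.\end{cases}$$
3. *Stopping rule.* Stop when $W_n\ge A$.

Without the shift $\theta$ we would have $W_n=U_n^+$, and the rule would be RDE-CUSUM.

One cycle of the algorithm takes $\lambda$ samples. It then sleeps long enough to repay about $(\chi\wedge h)/\theta$ of them. By (3.3), this is just enough to keep $e^{\theta Q}$ from growing in the mean. In the worst case the change occurs at the start of a longest sleep, and further sleeps follow. These two contributions are the two terms of (3.2).

Under a hard budget we let $\theta$ vary. A large overdraft is improbable before the change, so it counts as evidence. Fewer further samples are then needed for an alarm, and the time saved can be spent on longer sleeps.

**Algorithm 3.2 (Multilevel RDE-CUSUM).** Fix $K\ge1$, $\theta_1,\dots,\theta_K\in(0,I)$ and $\varepsilon>0$. Set
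$$h_i=h(\theta_i),\qquad\mu_i=\frac{\theta_i\beta}{1+\varepsilon},\qquad a=\frac AK+2\sqrt A,\qquad J=\lceil A^2\rceil.$$

1. *A test of level $i$.* Start from $u=\sqrt A$ and $v=0$. Take a sample, with log-likelihood ratio $z$, and compute in order
$$r=h_i\wedge(u+z-\theta_i)^-,\qquad u\leftarrow(u+z-\theta_i)^+,\qquad v\leftarrow(v+\theta_i-r)^+,$$
where $w^-=\max\{-w,0\}$. Then skip $\lceil r/\mu_i\rceil$ slots. If $u+v\ge a$, the test ends and is *positive*. Otherwise, if it has used $J$ samples, it ends and is *negative*. Otherwise it takes another sample.
2. *Choice of level.* Tests are run back to back. The level of a test is one plus the number of consecutive positive tests immediately before it.
3. *Stopping rule.* Stop as soon as the last $K+1$ tests (or all tests, if there are fewer) include $K$ positive ones.

The level never exceeds $K$. Within a test, the sampling control is that of Algorithm 3.1 with head start $\sqrt A$.

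## 4. Asymptotic Optimality

Define the generalized inverse
$$\Theta(y)=\sup\{\theta\in(0,I):\psi(\theta)\le y\},\qquad\sup\emptyset=0.$$
By Lemma 3.1, $\Theta$ is nondecreasing, $\Theta(y)<I$, and $\Theta(y)\to I$ as $y\to\infty$. Also $\psi(\Theta(y))=y$ whenever $\Theta(y)>0$, so $\Theta$ is strictly increasing where it is positive. With $1/0=\infty$ and $\inf\emptyset=\infty$, put
$$\Gamma_b(y)=\int_0^1\frac{dt}{\Theta(y-bt/I)},\qquad y^*(b,c)=\inf\{y:\Gamma_b(y)\le c\}.\tag{4.1}$$
We have $\Gamma_b(y)>1/I$ for every $y$, and $\Gamma_b(y)\to1/I$ as $y\to\infty$. Hence $y^*(b,c)$ is finite exactly when $c>1/I$.

We begin with a bound that applies to every policy.

**Theorem 4.1 (Universal lower bound).** In the sparse regime, with $\theta\in(0,I)$ in (2.1),
$$\liminf\beta\Delta_{\rm exp}\ge\frac bI+\psi(\theta),\qquad\liminf\beta\Delta_{\rm hard}\ge y^*(b,c).$$

*Proof.* See Appendix B. ∎

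The next two theorems describe the algorithms.

**Theorem 4.2 (False alarms and budgets).** In the sparse regime, with the design parameters fixed, the following hold for all large $A$.

1. Algorithm 3.1 has $\mathsf{FAR}\le\alpha$. Its $\mathsf{EMO}_\theta$ is bounded by a constant that does not depend on $\alpha$ or $\beta$.
2. Algorithm 3.2 has $\mathsf{FAR}\le\alpha$. For every data sequence and every $n$,
$$Q_n\le\max_ic_i+\sum_{i=1}^Kc_i,\qquad c_i=(1+\varepsilon)\Big(1+\frac a{\theta_i}\Big).$$

*Proof.* See Appendix C. ∎

**Theorem 4.3 (Delay).** In the sparse regime, with the design parameters fixed, $\limsup\beta\sup_{G\in\mathcal G}\mathsf{WADD}^G$ is at most
$$\frac bI+(1+\varepsilon)\psi(\theta)\quad\text{for Algorithm 3.1},$$
and at most
$$\max_{1\le i\le K}\Big\{\frac{K-i+2}{K}\cdot\frac bI+(1+\varepsilon)\psi(\theta_i)\Big\}\quad\text{for Algorithm 3.2}.$$

*Proof.* See Appendix D. ∎

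Together these give the main result.

**Theorem 4.4 (Minimax delay).** Under Assumption 1 and in the sparse regime, with $\theta\in(0,I)$ in (2.1),
$$\beta\Delta_{\rm exp}\to\frac bI+\psi(\theta),\qquad\beta\Delta_{\rm hard}\to y^*(b,c).$$
The second limit is finite exactly when $c>1/I$. With suitable fixed parameters, Algorithm 3.1 comes arbitrarily close to the first limit. When $c>1/I$, Algorithm 3.2 comes arbitrarily close to the second.

*Proof.* Theorem 4.1 gives the lower bounds. Since $R\to\infty$, Algorithm 3.1 is eventually feasible for (2.1) for each fixed $\varepsilon$. Applying Theorem 4.3 and letting $\varepsilon\downarrow0$ proves the first limit.

For the second, let $c>1/I$ and take $y>y_1>y^*(b,c)$. Since $\Gamma_b(y_1)\le c<\infty$, we have $\Theta(y_1-bt/I)>0$ for all $t<1$. Hence $\Theta(y-b/I)>0$, and strict monotonicity gives $\Gamma_b(y)<c$. Choose
$$\theta_i=\Theta\Big(y-\frac{K-i+1}{K}\cdot\frac bI\Big).$$
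The integrand of $\Gamma_b(y)$ is bounded and monotone, so
$$\frac1K\Big(\max_i\frac1{\theta_i}+\sum_i\frac1{\theta_i}\Big)\to\Gamma_b(y)\qquad(K\to\infty).$$
For large $K$ and small $\varepsilon$, Theorem 4.2 therefore shows that Algorithm 3.2 is eventually feasible for (2.2). Theorem 4.3 gives $\limsup\beta\Delta_{\rm hard}\le(1+\varepsilon)y+b/(KI)$. Now let $\varepsilon\downarrow0$, $K\to\infty$ and $y\downarrow y^*(b,c)$. ∎

**Corollary 4.5.** The function $\psi$ is nondecreasing. In the sparse regime with $b=0$ and $c>1/I$,
$$\Delta_{\rm hard}\sim\psi(1/c)/\beta.$$

*Proof.* The feasible set of (2.1) shrinks as $\theta$ grows, so the first limit in Theorem 4.4 is nondecreasing in $\theta$. It follows that $y^*(0,c)=\inf\{y:\Theta(y)\ge1/c\}=\psi(1/c)$. ∎

**Remark (The role of the shift).** Suppose that the unshifted RDE-CUSUM is made to respect the hard budget by raising an alarm when a sample is due and cannot be afforded. Suppose also that its delay is $O(1/\beta)$. Then each of its cycles lasts $O(1/\beta)$ slots.

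Let $n=\lceil C/(1-\beta)\rceil+1$, and let $I_{\rm Ch}=-\log\min_{0\le t\le1}\mathsf E_\infty e^{tZ_1}$ be the Chernoff information. A cycle ends in an alarm if its first $n$ partial sums are nonnegative. By cyclic shifts and Cramér's theorem, this event has probability at least
$$\mathsf P_\infty(S_n\ge0)/n=e^{-cI_{\rm Ch}A+o(A)}.$$
The false alarm constraint therefore fails whenever $c<1/I_{\rm Ch}$. For a Gaussian mean shift $I_{\rm Ch}=I/4$, so this rule needs at least four times the critical reserve.

## 5. Examples

**Example 1 (Exponential waiting times).** Let $f$ be exponential with rate $1$. Let $\mathcal G$ consist of the exponential laws with rate at least $\ell>1$. The LFL has rate $\ell$. With $\omega=1-1/\ell$, we have $I=\log\ell-\omega$.

Under $\mathsf P_1$, the variable $\log\ell-Z_1$ is exponential with mean $\omega$. So is $\chi$, given $\lambda<\infty$. The walk $S_n-\theta n$ therefore falls below $-u\le0$ with probability $(1-q)e^{-qu/\omega}$. Conditioning on the first step gives $1-q=e^{-q(\log\ell-\theta)/\omega}$. Equations (3.1) and (3.2) then yield the following parametrization by $q\in(0,\omega)$:
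$$\theta=\log\ell+\frac\omega q\log(1-q),\qquad h=\omega\log\frac{\omega(1-q)}{q(1-\omega)},\qquad\psi=\frac{h+\omega/q-1}{\theta}.$$

**Example 2 (Small Gaussian shifts).** Let $f=\mathcal N(0,1)$ and $\mathcal G=\{\mathcal N(d,1):d\ge\bar d\}$ with $\bar d>0$, so that $I=\bar d^2/2$. We let $I\to0$ in the limiting constants of Theorem 4.4.

Fix $t\in(0,1)$ and put $\theta=tI$. Then $\mathsf E_1e^{-(1-t)(Z_1-\theta)}=1$, and the walk tilted by this factor has negative drift. Hence $\langle e^{(1-t)\chi}\rangle=1$.

Given $\lambda<\infty$, the undershoot is a mixture of normal laws with variance $2I$ and negative mean, conditioned to be positive. It is thus stochastically smaller than $|\mathcal N(0,2I)|$. Also $\langle\chi\rangle\ge\mathsf E_1(Z_1-\theta)^-$, which is of order $\sqrt I$. It follows that $q=(1-t)\langle\chi\rangle+O(I)\asymp\sqrt I$.

Equation (3.1) now forces $h\to0$ and $q=\langle(\chi-h)^+\rangle+O(I)$. Substitution in (3.2) gives
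$$I\,\psi(tI)\to\frac1{1-t}.$$

Fix $b>0$ and $\gamma=Ic>1$. For $z>1+b$, bounded convergence gives
$$I\,\Gamma_b(z/I)\to\int_0^1\frac{dt}{1-1/(z-bt)}=1+\frac1b\log\frac{z-1}{z-1-b}.$$
The right side decreases strictly from $\infty$ to $1$, so
$$I\,y^*(b,c)\to1+\frac{b}{1-e^{-b(\gamma-1)}}.$$
In the original variables, and in the sense of this iterated limit,
$$\Delta_{\rm exp}\approx\frac AI+\frac1{\beta(I-\theta)},\qquad\Delta_{\rm hard}\approx\frac1{\beta I}+\frac{A/I}{1-e^{-\beta(IC-A)}}.$$

## 6. Conclusion

In the sparse regime, one function $\psi$ determines the robust minimax delay under both exponential-moment and hard budgets. The undershoot-dependent sleep of RDE-CUSUM attains the first limit once its increments are shifted and its truncation level solves (3.1). A multilevel version attains the second whenever that limit is finite.

The results are first order. They assume a known pre-change law, an LFL and a reserve that refills at a deterministic rate. For $c\le1/I$ we have shown that $\beta\Delta_{\rm hard}\to\infty$, without giving the rate.

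## Appendix A. Proof of Lemma 3.1, and an Auxiliary Function

**Existence of $h$.** The function $t\mapsto\mathsf E_1e^{-t(Z_1-\theta)}$ is finite on $[0,1]$ and has right derivative $\theta-I<0$ at zero. So it takes a value $\varrho<1$ at some $t\in(0,1]$. A change of measure gives
$$\mathsf P_\infty(\lambda>n)\le\mathsf E_1[e^{-S_n};S_n\ge\theta n]\le e^{-\theta n}\,\mathsf E_1e^{-t(S_n-\theta n)}=e^{-\theta n}\varrho^n.\tag{A.1}$$
Thus $\mathsf E_\infty[\lambda e^{\theta\lambda}]<\infty$, and $\langle e^\chi\rangle=\mathsf E_\infty e^{\theta\lambda}\in(1,\infty)$.

The left side of (3.1) is continuous in $h$, is strictly decreasing while positive, and tends to zero. At $h=0$ it equals $\langle e^\chi\rangle-(1-q)>q$. So the root is unique and positive. Moreover,
$$\mathsf E_\infty e^{\theta\lambda-\chi\wedge h}=\big\langle e^{(\chi-h)^+}\big\rangle=(1-q)+q=1.\tag{A.2}$$
Jensen's inequality gives $h\ge\theta\,\mathsf E_\infty\lambda\ge\theta$, and hence $\psi\ge1$.

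**Continuity.** Let $\theta_j\to\theta\in(0,I)$. The bound (A.1) holds with a common $\varrho$ for parameters near $\theta$. Also $e^\chi\le e^{I-Z_n}$ on $\{\lambda=n\}$. So the variables $e^{\chi_j}\mathbf 1\{\lambda_j<\infty\}$ are uniformly integrable under $\mathsf P_1$.

If $\theta_j\uparrow\theta$, then almost surely $\lambda_j=\lambda$ eventually, and $\chi_j\to\chi$ on $\{\lambda<\infty\}$. If $\theta_j\downarrow\theta$, the same holds with the weak ladder epoch $\lambda'=\inf\{n\ge1:S_n\le\theta n\}$ and its undershoot $\chi'$ as limits. Here we use $S_n/n\to I>\theta$ on $\{\lambda'=\infty\}$.

Put $p_0=\mathsf P_1(\lambda'<\infty,\chi'=0)<1$. By the strong Markov property, passing from $\lambda$ to $\lambda'$ multiplies $q$ by $1-p_0$. It does the same to $\langle u(\chi)\rangle$ for every $u\ge0$ with $u(0)=0$. So (3.1) and (3.2) are unchanged. In both cases the roots of (3.1) converge, by strict monotonicity, and $\psi(\theta_j)\to\psi(\theta)$.

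**The limit at $I$.** Under $\mathsf P_1$ the variable $Z_1$ is not constant, because $\mathsf E_1e^{-Z_1}=1$ and $I>0$. The centered walk $S_n-In$ therefore oscillates, so $q\to0$ as $\theta\uparrow I$.

Choose $\delta>0$ with $p=\mathsf P_1(Z_1<I-3\delta)>0$. For $\theta>I-\delta$ we have $\mathsf P_1(\lambda=1,\chi>2\delta)\ge p$. If $h\le\delta$, then (3.1) gives $q\ge p(e^\delta-1)$. So $h>\delta$ eventually, and $\theta\psi(\theta)\ge p\delta/q\to\infty$. ∎

The lower bound relies on the following function.

**Lemma A.1.** Fix $\theta\in(0,I)$. For $u<0$ put $\varphi(u)=e^{(-u-h)^+}$. For $u\ge0$ put
$$\lambda(u)=\inf\{n:u+S_n-\theta n<0\},\qquad\varphi(u)=\mathsf E_1\big[\varphi\big(u+S_{\lambda(u)}-\theta\lambda(u)\big);\lambda(u)<\infty\big].$$
Then $\varphi\le1$ on $[-h,\infty)$. The function $\Phi(u)=\int_u^\infty\varphi$ is finite and satisfies
$$\Phi(u)=\theta\psi(\theta)+e^{-u-h}\qquad(u\le-h),\tag{A.3}$$
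$$\Phi(u+\mu)+\mu\ge\Phi(u),\qquad\mathsf E_1\Phi(u+Z_1-\theta)\ge\Phi(u)\qquad(u\ge-h,\ \mu>0).\tag{A.4}$$

*Proof.* Let $\varphi_j=\varphi$ on $(-\infty,0)$ for all $j\ge0$. On $[0,\infty)$ let $\varphi_0=0$ and $\varphi_{j+1}(u)=\langle\varphi_j(u-\chi)\rangle$. Since $\lambda(u)$ is a descending ladder epoch, $\varphi_j\uparrow\varphi$.

By (A.2), $\varphi_{j+1}(0)=1$. Induction then shows that each $\varphi_j$ is nonincreasing on $\mathbb R$. So $\varphi$ is nonincreasing and equals $1$ on $[-h,0]$.

Integrating the recursion and using (3.1),
$$\int_0^\infty\varphi_{j+1}=(1-q)\int_0^\infty\varphi_j+\langle\chi\wedge h\rangle+q.$$
Hence $\Phi(0)=1+\langle\chi\wedge h\rangle/q$ and $\Phi(-h)=1+\theta\psi(\theta)$. This gives (A.3). The first inequality in (A.4) follows from $\varphi\le1$ on $[-h,\infty)$.

For $u\ge0$, conditioning on the first step gives $\mathsf E_1\varphi(u+Z_1-\theta)=\varphi(u)$. For $-h\le u<0$, monotonicity gives
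$$\mathsf E_1\varphi(u+Z_1-\theta)\ge\mathsf E_1\varphi(Z_1-\theta)=1=\varphi(u).$$
Integration over $[u,\infty)$ proves the second inequality in (A.4). ∎

## Appendix B. Proof of Theorem 4.1

For any policy, $\mathsf P_{j+1}$ and $\mathsf P_\infty$ agree on $\mathcal F_j$. On $\mathcal F_n$ their likelihood ratio is
$$\Lambda_{j,n}=\exp\sum_{j<i\le n}M_iZ_i.$$
Each $M_i$ is chosen before $X_i$ is seen. So the values sampled after the change form an initial segment of an i.i.d. sequence with the post-change law. The same holds under $\mathsf P_\infty$, with density $f$.

### B.1 Short sleeps force an exponential moment

**Lemma B.1.** For $\theta\in(0,I)$ and $\eta>0$ there is $\kappa>0$ with the following property. Take any policy, any $\mu>0$ and any bounded stopping times $\rho\le\sigma$. Suppose that for every $n$,
$$\mu\,\mathsf E_{n+1}[s(n,\sigma)\mid\mathcal F_n]\le\theta\psi(\theta)-\eta\quad\text{a.s. on }\{\rho\le n<\sigma\}.\tag{B.1}$$
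Then, almost surely,
$$\mathsf E_\infty\big[e^{\theta m(\rho,\sigma)-\mu s(\rho,\sigma)}\mid\mathcal F_\rho\big]\ge\kappa.$$

*Proof.* Put $V(y,\zeta)=y\,\Phi(\log y-\zeta)$. By (A.3),
$$V(y,\zeta)=\theta\psi(\theta)\,y+e^{\zeta-h}\qquad(0<y\le e^{\zeta-h}),\tag{B.2}$$
and we extend $V$ to $y=0$ by this formula. Since $\Phi(\infty)=0$, the constant $L=\sup_ue^u(\Phi(u)-\eta)$ is finite. It satisfies $L\ge e^{-h}$ and
$$V(y,\zeta)-\eta y\le Le^\zeta\qquad(y\ge0).\tag{B.3}$$

Let $\zeta_n=\theta m(\rho,n)-\mu s(\rho,n)$ and $Y_\rho=0$. For $\rho\le n<\sigma$ define
$$\pi_n=(e^{\zeta_n-h}-Y_n)^+,\qquad Y_{n+1}=(Y_n+\pi_n)e^{M_{n+1}Z_{n+1}}.$$
Thus $Y_n=\sum_{\rho\le j<n}\pi_j\Lambda_{j,n}$, and $\pi_j$ is the weight placed on a change at time $j+1$. The variables $\zeta_n$ and $\pi_n$ are bounded. Together with (B.3), this makes all expectations below finite.

Fix $n$ with $\rho\le n<\sigma$. Put $y=Y_n+\pi_n$ and $u=\log y-\zeta_n$, so that $u\ge-h$.

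- If the next slot is skipped, then $Y_{n+1}=y$ and $V(Y_{n+1},\zeta_{n+1})=y\,\Phi(u+\mu)$.
- If it is sampled, the conditional $\mathsf P_\infty$-mean of $V(Y_{n+1},\zeta_{n+1})$ is $y\,\mathsf E_1\Phi(u+Z_1-\theta)$.

In both cases (A.4) and (B.2) give
$$\mathsf E_\infty\big[V(Y_{n+1},\zeta_{n+1})+\mu(1-M_{n+1})Y_{n+1}\mid\mathcal F_n\big]\ge V(y,\zeta_n)=V(Y_n,\zeta_n)+\theta\psi(\theta)\pi_n.$$
Write $\mathsf E^\rho=\mathsf E_\infty[\,\cdot\mid\mathcal F_\rho]$ and sum over $\rho\le n<\sigma$:
$$\mathsf E^\rho V(Y_\sigma,\zeta_\sigma)+\mu\,\mathsf E^\rho\sum_n(1-M_{n+1})Y_{n+1}\ge e^{-h}+\theta\psi(\theta)\,\mathsf E^\rho\sum_n\pi_n.\tag{B.4}$$

Expanding $Y$ and changing measure term by term gives
$$\mathsf E^\rho\sum_n(1-M_{n+1})Y_{n+1}=\mathsf E^\rho\sum_j\pi_j\,\mathsf E_{j+1}[s(j,\sigma)\mid\mathcal F_j],\qquad\mathsf E^\rho Y_\sigma=\mathsf E^\rho\sum_j\pi_j.$$
Insert these identities and (B.1) in (B.4). The result is
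$$\mathsf E^\rho[V(Y_\sigma,\zeta_\sigma)-\eta Y_\sigma]\ge e^{-h}.$$
By (B.3), the lemma holds with $\kappa=e^{-h}/L$. ∎

### B.2 A window in which alarms are rare

Suppose that along some subsequence there are feasible policies with $\beta\,\mathsf{WADD}^{\bar G}\le y$, where $y<\infty$ is fixed. Put
$$T=\lceil A^4/\beta\rceil,\qquad T_0=\lceil A^2/\beta\rceil.$$
By (2.3), $\log T=o(A)$.

Replace $\tau$ by $\tau\wedge n_0$ for a large $n_0$. This does not increase the delay or the overdraft. We may then assume $1/(2\alpha)\le\mathsf E_\infty\tau<\infty$. In problem (2.1) we may also assume $\mathsf E_\infty\sum_{n\le\tau}e^{\theta Q_n}\le2R\,\mathsf E_\infty\tau$. Consequently,
$$\sum_{j\ge0}\Bigg[\frac{\mathsf P_\infty(jT<\tau\le(j+1)T)}{4\alpha T}+\frac{\mathsf E_\infty\sum_{jT<n\le((j+1)T)\wedge\tau}e^{\theta Q_n}}{4RT}\Bigg]\le\frac{\mathsf E_\infty\tau}T\le\sum_{j\ge0}\mathsf P_\infty(\tau>jT),$$
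where the second fraction is omitted in problem (2.2).

So there is a $k=jT$ with $\mathsf P_\infty(\tau>k)>0$ for which $\mathsf P'=\mathsf P_\infty(\,\cdot\mid\tau>k)$ satisfies
$$\mathsf P'(\tau\le k+T)\le4\alpha T\quad\text{and, in (2.1),}\quad\mathsf E'\!\!\sum_{k<n\le(k+T)\wedge\tau}\!\!e^{\theta Q_n}\le4RT.\tag{B.5}$$

For $k\le n\le k+T$ let $p_n=\mathsf P_\infty(\tau\le k+T\mid\mathcal F_n)$, with $p_n=1$ on $\{\tau\le n\}$. This is a martingale under $\mathsf P'$. For fixed $t\in(0,1)$, Doob's inequality gives
$$\mathsf P'\big(\max_np_n\ge e^{-tA}\big)\le4\alpha Te^{tA}=e^{-(1-t)A+o(A)}.\tag{B.6}$$

**Lemma B.2.** Fix $t\in(0,1)$ and $\vartheta\in(0,I)$ with $\psi(\vartheta)>y-bt/I$. There are $\kappa,\xi>0$ such that the following holds for all large $A$. If $k\le\rho\le\sigma\le k+T/2$ are stopping times and $p_n<e^{-tA}$ whenever $\rho\le n<\sigma$, then
$$\mathsf E_\infty\Big[\exp\big\{\vartheta(1+2\beta)\,x(\rho,\sigma)^+-\xi\beta(\sigma-\rho)\big\}\Bigm|\mathcal F_\rho\Big]\ge\kappa.\tag{B.7}$$

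*Proof.* Work on $\{\rho\le n<\sigma\}$, where necessarily $\sigma\le\tau$. Fix $\delta\in(0,1/2)$ and put $m_0=\lfloor(1-2\delta)tA/I\rfloor$. We split according to whether $\tau>k+T$ and whether $\Lambda_{n,\tau}>e^{(1-\delta)tA}$. Markov's inequality and a change of measure give
$$\mathsf P_{n+1}\big(m(n,\tau)\le m_0\mid\mathcal F_n\big)\le\frac{2y}{\beta T}+\mathsf P_1\Big(\max_{j\le m_0}S_j>(1-\delta)tA\Big)+e^{(1-\delta)tA}p_n.$$
The right side tends to zero uniformly, by the strong law and the bound on $p_n$. Since $s(n,\tau)=\tau-n-m(n,\tau)$ and $\delta$ is arbitrary, we get, again uniformly,
$$\beta\,\mathsf E_{n+1}[s(n,\sigma)\mid\mathcal F_n]\le y-bt/I+o(1).$$

Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)(y-bt/I)<\psi(\vartheta)$, and set $\beta'=(1+\varepsilon)\beta$. For large $A$, Lemma B.1 applies with parameter $\vartheta$, with $\mu=\vartheta\beta'$ and with a fixed $\eta>0$. On the interval $(\rho,\sigma]$,
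$$m-\beta's=(1+\beta')x-\beta(\varepsilon-\beta')(\sigma-\rho).$$
Since $\beta'\le2\beta\to0$, this gives (B.7) with $\xi=\vartheta\varepsilon/2$. ∎

### B.3 The exponential-moment budget

Suppose that $y<b/I+\psi(\theta)$. By continuity there are $\vartheta<\theta$ and $t<1$ with $\psi(\vartheta)>y-bt/I$. Take $\rho=k$ and
$$\sigma=\inf\{n\ge k:p_n\ge e^{-tA}\}\wedge(k+T_0).$$
Under $\mathsf P'$ we have $\sigma\le\tau$ and $x(k,\sigma)^+\le Q_\sigma$. So (B.5) gives
$$\mathsf E'e^{\theta x(k,\sigma)^+}\le1+4RT=e^{o(A)}.$$

Fix $\gamma\in(\vartheta/\theta,1)$. Eventually $\vartheta(1+2\beta)\le\gamma\theta$. Hölder's inequality applied to (B.7) then gives
$$\kappa\le(1+4RT)^\gamma\Big(\mathsf P'(\sigma<k+T_0)+e^{-\xi A^2}\Big)^{1-\gamma}.$$
By (B.6), the right side tends to zero. This contradiction proves the first bound.

### B.4 The hard budget

Suppose that $y<y^*(b,c)$, so that $\Gamma_b(y)>c$. By monotone convergence there is $\delta\in(0,1/2)$ with $\Theta(y)+\delta<I$ and
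$$\int_\delta^{1-\delta}\frac{dt}{\Theta(y-bt/I)+\delta}>c.$$
For $1\le i\le K$ put
$$a_0=\frac{(1-2\delta)A}{K},\qquad t_i=1-\delta-\frac{i(1-2\delta)}K,\qquad\vartheta_i=\Theta(y-bt_i/I)+\delta.$$
Then $\psi(\vartheta_i)>y-bt_i/I$. The Riemann sums of the integral converge, so we can fix $K$ such that, for all large $A$,
$$\sum_{i=1}^Ka_0/\vartheta_i>C.\tag{B.8}$$

Set $\sigma_0=k$. Let $\sigma_i$ be the first $n\ge\sigma_{i-1}$ at which one of the following holds:

- (i) $p_n\ge e^{-t_iA}$;
- (ii) $x(\sigma_{i-1},n)\ge a_0/\vartheta_i$;
- (iii) $n=\sigma_{i-1}+T_0$.

For large $A$ we have $\sigma_K\le k+KT_0\le k+T/2$. So Lemma B.2 applies to each pair $(\sigma_{i-1},\sigma_i)$, and we may take the same $\kappa$ and $\xi$ for all $i$.

We have $x(\sigma_{i-1},\sigma_i)\le a_0/\vartheta_i+1$ and $\beta a_0=O(1)$. The exponent in (B.7) is therefore at most $a_0+O(1)$. In case (iii) it is at most $a_0+O(1)-\xi A^2$, which tends to $-\infty$. Hence, for a constant $\kappa'>0$,
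$$\mathsf P_\infty\big(\sigma_i<\sigma_{i-1}+T_0\mid\mathcal F_{\sigma_{i-1}}\big)\ge\kappa'e^{-a_0}.$$

Let $B_i$ be the event that each of the first $i$ stages ends with (ii) true and (i) false, and let $B_0$ be the sure event. Since $(1-t_i)A=ia_0+\delta A$, the bound (B.6) gives
$$\mathsf P'(B_i)\ge\kappa'e^{-a_0}\,\mathsf P'(B_{i-1})-e^{-ia_0-\delta A+o(A)}.$$
By induction, $\mathsf P'(B_i)\ge(\kappa'/2)^ie^{-ia_0}$ for $i\le K$ and large $A$. In particular $\mathsf P'(B_K)>0$.

On $B_K$ we have $\tau>\sigma_K$. By (B.8) we also have $Q_{\sigma_K}\ge x(k,\sigma_K)>C$ there. This violates the budget and proves the second bound. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Algorithm 3.1

The stopping rule is the CUSUM with threshold $A$, applied to the sampled values. Its mean number of observations to a false alarm is at least $e^A$ (Lorden, 1971). Hence
$$\mathsf E_\infty\tau\ge\mathsf E_\infty m(0,\tau)\ge e^A.$$

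For the budget, let the sampler run forever under $\mathsf P_\infty$. It consists of i.i.d. cycles. Cycle $j$ has $\lambda_j$ samples followed by $\lceil r_j/\mu\rceil$ skipped slots, where $r_j=\chi_j\wedge h$.

Let $y_j$ be the value of $e^{\theta Q}$ at the start of cycle $j$. Then $y_1=1$ and
$$y_{j+1}\le1+y_je^{\theta\lambda_j-(1+\varepsilon)r_j}.$$
By (3.3), $\varrho_\varepsilon=\mathsf E_\infty e^{\theta\lambda_1-(1+\varepsilon)r_1}<1$.

Let $N$ be the number of cycles begun by time $\tau\wedge n$. The event $\{N\ge j\}$ is determined by the first $j-1$ cycles. Therefore
$$\mathsf E_\infty\sum_{j\le N}y_j\le1+\mathsf E_\infty N+\varrho_\varepsilon\,\mathsf E_\infty\sum_{j\le N}y_j.$$
The sums are bounded for fixed $n$, so $\mathsf E_\infty\sum_{j\le N}y_j\le2\,\mathsf E_\infty N/(1-\varrho_\varepsilon)$.

Cycle $j$ contributes at most $(\lambda_j+h/\mu+1)e^{\theta\lambda_j}y_j$ to $\sum_ie^{\theta Q_i}$. By Lemma 3.1, the numerator of $\mathsf{EMO}_\theta$ is thus at most a constant times $\mathsf E_\infty N/\mu$.

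For the denominator, Wald's identity gives
$$\mathsf E_\infty[\tau\wedge n]\ge\frac{\mathsf E_\infty N\;\mathsf E_\infty r_1-h}{\mu},\qquad\mathsf E_\infty N\;\mathsf E_\infty\lambda\ge\mathsf E_\infty m(0,\tau\wedge n).$$
The second inequality shows that $\mathsf E_\infty N\,\mathsf E_\infty r_1\ge2h$ when $A$ is large and $n$ is sufficiently large. The denominator is then at least $\mathsf E_\infty N\,\mathsf E_\infty r_1/(2\mu)$, and the ratio is bounded as claimed.

### C.2 Algorithm 3.2

**False alarms.** Consider one test of level $i$, and let its recursion run forever under $\mathsf P_\infty$. Divide it into cycles, each ending at a sample with $r>0$. Let $w_j$ be the value of $u+v$ after $j$ cycles, so that $w_0=\sqrt A$.

A change of measure and Lemma A.1, with parameter $\theta_i$, give
$$\mathsf E_\infty e^{w_1}\le1+e^{\sqrt A}\varphi(\sqrt A)\le1+e^{\sqrt A}.$$
For $j\ge1$ we have $w_{j+1}=(w_j+\theta_i\lambda-\chi\wedge h_i)^+$, with a fresh copy of $(\lambda,\chi)$. So (3.3) yields $\mathsf E_\infty e^{w_j}\le e^{\sqrt A}+j$.

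Within cycle $j+1$, before its last sample, $u+v$ equals $w_j$ plus the log-likelihood ratio accumulated in that cycle. By Ville's inequality, this quantity is ever at least $a$ with conditional probability at most $e^{w_j-a}$. A positive test requires this to happen for some $j\le J$. So, given the past, a test is positive with probability at most
$$p=(J+1)(e^{\sqrt A}+J)e^{-a}=\exp\{-A/K-\sqrt A+O(\log A)\}.$$

For each $n$, the alarm occurs at the end of the $n$-th test with probability at most $(K+1)p^K$. This is at most $\alpha/2$ for large $A$. Each test takes at least one slot, so
$$\mathsf E_\infty\tau\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha.$$

**The budget.** Take an interval inside one test of level $i$, with $m\ge1$ samples and $s$ skipped slots. The sleeps that follow its first $m-1$ samples lie inside the interval. Just before its last sample we have $v<a$. The recursion for $v$ therefore gives $\theta_i(m-1)-\mu_is<a$. Hence the excess of the interval satisfies
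$$x\le m-\beta s\le c_i-\varepsilon m.\tag{C.1}$$
This also holds when $m=0$.

Call a string of consecutive positive tests, possibly empty, together with the negative test that follows it, a *run*. The tests in a run have distinct levels, and the last one has $J$ samples. By (C.1), a complete run has excess at most $\sum_ic_i-\varepsilon J$. This is negative for large $A$.

Any interval splits into a piece of one test, some complete runs, and a final string of tests of distinct levels, the last possibly incomplete. These three parts have excess at most $\max_ic_i$, $0$ and $\sum_ic_i$, respectively. ∎

## Appendix D. Proof of Theorem 4.3

We use the elementary renewal theorem for random walks (Gut, 2009, Chapter 3). It states that a walk with i.i.d. increments of mean $I\in(0,\infty)$ reaches level $z$ in expected time $(1+o(1))z/I$ as $z\to\infty$.

By Definition 1, the log-likelihood ratios under any $G\in\mathcal G$ can be coupled to dominate those under $\bar G$, term by term. So the expected passage time is at most $(1+o(1))z/I$, uniformly over $\mathcal G$.

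**Lemma D.1.** Let the sampler of Algorithm 3.1 run forever, and let the observations after time $n$ have law $G\in\mathcal G$. Given any history, the expected number of slots skipped after time $n$ is at most
$$\frac{\theta\psi(\theta)}\mu+\frac1q.$$
If $U_n=H\ge0$, it is also at most $(h/\mu+1)\,\delta(H)$. Here $\delta(H)\to0$ as $H\to\infty$, and $\delta$ does not depend on $\mu$ or $G$.

*Proof.* A sleep in progress at time $n$ lasts at most $h/\mu+1$ further slots. Let $z_1,z_2,\dots$ be the log-likelihood ratios of the later samples, and put
$$u_0=U_n^+,\qquad u_j=(u_{j-1}+z_j-\theta)^+,\qquad r_j=h\wedge(u_{j-1}+z_j-\theta)^-.$$
The $j$-th sample is followed by $\lceil r_j/\mu\rceil$ skipped slots. Each $r_j$ is nonincreasing in $u_0,z_1,\dots,z_j$. So the worst case is $u_0=0$ and $G=\bar G$.

In that case the nonzero $r_j$ are the truncated descending ladder heights of $S_j-\theta j$. Their number $N$ has mean $(1-q)/q$, and their sum has mean $\langle\chi\wedge h\rangle/q$. The first bound follows from (3.2).

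If $u_0=H$ and $G=\bar G$, there are at most $N$ sleeps. There are none unless $\inf_j(S_j-\theta j)<-H$. So we may take
$$\delta(H)=\mathsf E_1\big[N;\ \inf_j(S_j-\theta j)<-H\big],$$
which tends to zero by dominated convergence. ∎

**Algorithm 3.1.** The statistic $W$ dominates the sum of the log-likelihood ratios sampled after the change. So the expected number of such samples is at most $(1+o(1))A/I$. By Lemma D.1, the expected number of skipped slots is at most $(1+\varepsilon)\psi(\theta)/\beta+1/q$. Adding these and multiplying by $\beta$ gives the first bound.

**Algorithm 3.2.** Fix $G$, the change time and a history with no alarm. Let $i$ be the level of the test that occupies the first post-change slot. All estimates below are uniform in these choices.

Within any test, $u+v$ is nonnegative, and a sample with log-likelihood ratio $z$ increases it by at least $z$. So each test uses, in conditional expectation, at most
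$$n_a=(1+o(1))\frac{A}{KI}$$
post-change samples. By Markov's inequality, each later test is negative with conditional probability at most $n_a/J=o(1)$.

The $i-1$ tests before the current one were positive. If the $K-i+1$ tests after it are positive, the alarm is raised by their end, whatever the outcome of the current test. Any $K$ consecutive positive tests also raise the alarm. A comparison with geometric trials on blocks of $K$ tests shows that the expected number of later tests is at most $K-i+1+o(1)$.

By Lemma D.1, the current test skips at most $(1+\varepsilon)\psi(\theta_i)/\beta+O(1)$ post-change slots in expectation. Each later test starts from $u=\sqrt A$, so it skips $o(1/\beta)$ slots in expectation. The conditional expected delay is therefore at most
$$(K-i+2+o(1))\,n_a+\frac{(1+\varepsilon)\psi(\theta_i)+o(1)}{\beta}.$$
Multiplying by $\beta$ and maximizing over $i$ completes the proof. ∎

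## References

Assaf, D. and Ritov, Y. (1989). Dynamic sampling procedures for detecting a change in the drift of Brownian motion: a non-Bayesian model. *Ann. Statist.* 17, 793–800.

Banerjee, T. and Veeravalli, V. V. (2013). Data-efficient quickest change detection in minimax settings. *IEEE Trans. Inform. Theory* 59. arXiv:1211.3729.

Cao, Y. (2026). The first-order value of free covariates in budgeted risk monitoring. arXiv:2611.00576.

Chandar, V. and Tchamkerten, A. (2015). Sampling constrained asynchronous communication: how to sleep efficiently. arXiv:1501.05930.

Cruz, R. L. (1991). A calculus for network delay, Part I: network elements in isolation. *IEEE Trans. Inform. Theory* 37, 114–131.

Geng, J. and Lai, L. (2013). Non-Bayesian quickest detection with stochastic sample right constraints. arXiv:1302.3834.

Gut, A. (2009). *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed. Springer.

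Hou, Y., Bidkhori, H. and Banerjee, T. (2024). Robust quickest change detection with sampling control. arXiv:2412.20207.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 2917–2929.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

Lubenia, P. V. N. and Banerjee, T. (2025). Quickest change detection with cost-constrained experiment design. arXiv:2509.14186.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Ann. Statist.* 14, 1379–1387.

Unnikrishnan, J., Veeravalli, V. V. and Meyn, S. P. (2011). Minimax robust quickest change detection. *IEEE Trans. Inform. Theory* 57, 1604–1614.
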